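\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\id}{{\rm id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{\bf Mixed Correlation Functions of the Chain of Matrices\\ at Finite $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an open chain of any number of coupled $N\times N$ Hermitian matrices, with polynomial potentials at the interior sites and with finite moments. We express the expectation of an arbitrary product of traces of arbitrary words in these matrices as a residue of a determinant, with commuting matrix entries, built from the biorthogonal polynomials of the chain. For one trace of resolvents taken in the order of the chain, and generic spectral parameters, we also obtain a finite sum of ordinary $N\times N$ determinants whose coefficients do not depend on $N$. For two matrices these results reduce to the formul\ae\ of Eynard--Prats Ferrer and of Bertola--Eynard.
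\end{abstract}

\section{Introduction and main results}

A chain of $p$ random matrices describes discrete surfaces whose faces carry one of $p$ colors. The case $p=2$ is the Ising model on a random surface, and long chains are a discrete version of matrix quantum mechanics \cite{EPchain}. A trace inserted in the matrix integral opens a boundary, and the word inside the trace prescribes the colors along it.

When each trace contains a single matrix, only eigenvalues matter, and the correlations are given for all $p$ and $N$ by the determinants of Eynard and Mehta \cite{EM}. A trace that mixes several matrices depends on their eigenvectors too. Bertola and Eynard \cite{BE} discovered that the simplest mixed trace of the two-matrix model is nevertheless a determinant:
\begin{equation}\label{BE}
\left\langle\Tr\frac1{x-M_1}\frac1{y-M_2}\right\rangle
=1-\det\left({\bf 1}_N-\Pi_N\frac1{x-Q}\frac1{y-P}\Pi_N^t\right).
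\end{equation}
Here $Q,P$ are the recursion matrices of the biorthogonal polynomials and $\Pi_N$ is the projection onto the first $N$ coordinates. Eynard and Prats Ferrer \cite{EP} then extended (\ref{BE}) to all products of traces of words in two matrices.

The purpose of this paper is to do the same for a chain of any length, with polynomial potentials at the interior sites.

\subsection{Definition and notation}

Let $p\ge2$ and $N\ge1$. The Hermitian $N\times N$ matrices $M_1,\dots,M_p$ are distributed according to the probability measure
\begin{equation}\label{measure}
\frac1{\mathcal Z_N}\exp\Big[-\Tr\Big(\sum_{k=1}^pV_k(M_k)-\sum_{k=1}^{p-1}M_kM_{k+1}\Big)\Big]\dd M_1\cdots\dd M_p ,
\end{equation}
and $\langle\,\cdot\,\rangle$ denotes the expectation. Nonzero real coupling constants can be absorbed by rescaling the matrices. An index $k$ is {\em interior} if $2\le k\le p-1$. We put
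\[
\cS(t)=\sum_{k=1}^pV_k(t_k)-\sum_{k=1}^{p-1}t_kt_{k+1},\qquad
E_k(t)=V_k'(t_k)-t_{k-1}-t_{k+1}\quad(k\hbox{ interior}).
\]
Throughout the paper we assume:
\begin{itemize}
\item[(H)] The potentials are real and continuous, the interior ones are polynomials, and $\e^{-\cS(t)}\dd t$ has finite moments of all orders on $\R^p$.
\end{itemize}
For interior $k$ we write $d_k=\deg V_k'$; integrability forces $d_k\ge1$. If the eigenvalues $\lambda_{k,i}$ of each $M_k$ are listed in increasing order, then $\Tr M_kM_{k+1}\le\sum_i\lambda_{k,i}\lambda_{k+1,i}$. Hence (H) implies that (\ref{measure}) is well defined and has finite moments for every $N$.

\subsection{Correlation functions}

Let $R\ge1$, let $\gamma\in S_R$, and let $f_{k,a},g_{k,a}$ be polynomials. We study the observable
\begin{equation}\label{word}
\begin{gathered}
W=\prod_{{\rm cycles}\ (a,\gamma(a),\dots)\ {\rm of}\ \gamma}\Tr\big(A_aA_{\gamma(a)}\cdots\big),\\
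A_a=f_{1,a}(M_1)\cdots f_{p,a}(M_p)\;g_{p-1,a}(M_{p-1})\cdots g_{2,a}(M_2),\qquad 1\le a\le R .
\end{gathered}
\end{equation}
Each $A_a$ runs once up the chain and back. {\em Every product of traces of words in $M_1,\dots,M_p$ has this form.} Indeed, one cuts each cyclic word at the local minima of its sequence of colors and takes the polynomial $1$ for every color that is skipped. The number $R$ depends on the sequence of colors and not on the exponents.

\subsection{Bi-orthogonal polynomials}

As in \cite{EM}, let $\pi_n,\sigma_n$ be the monic polynomials of degree $n$ such that
\[
\int_{\R^p}\pi_n(t_1)\sigma_m(t_p)\e^{-\cS(t)}\dd t=h_n\delta_{nm}.
\]
They exist, with $h_n>0$, because by the Itzykson--Zuber formula \cite{IZ} the moment determinant of order $n$ is a positive multiple of $\mathcal Z_n$. To a function $\Phi$ on $\R^p$ we associate the $N\times N$ matrix
\begin{equation}\label{bracket}
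[\Phi]_{nm}=\frac1{\sqrt{h_nh_m}}\int_{\R^p}\pi_n(t_1)\,\Phi(t)\,\sigma_m(t_p)\,\e^{-\cS(t)}\dd t,\qquad0\le n,m<N .
\end{equation}
The same integrals with $\Phi=t_k$ and all $n,m\ge0$ define the recursion matrices $Q_k$. If $p=2$, the recursion relations show that $[\Phi]$ is an ordered function of these matrices:
\[
[t_1^{r_1}\cdots t_p^{r_p}]=\Pi_NQ_1^{r_1}\cdots Q_p^{r_p}\Pi_N^t .
\]
By integration by parts this also holds for every $p$ when $V_1$ is a polynomial. The proofs below use only the definition (\ref{bracket}). The counterpart for the chain of the determinant in (\ref{BE}) is
\begin{equation}\label{D}
D_N(x_1,\dots,x_p)=\det\left[\ \prod_{k=1}^{p-1}\left(1-\frac1{(x_k-t_k)(x_{k+1}-t_{k+1})}\right)\right].
\end{equation}

\subsection{The main results}

The angular correlators of a single pair of matrices are well understood. They were studied in \cite{Mor,Sha} and computed in closed form in \cite{EP}; see also \cite{BP} and the recent description by Dunkl kernels in \cite{DM}. For polynomial potentials, (\ref{BE}) was reduced to determinants of fixed size in \cite{BergE}.

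For $p\ge3$, the formul\ae\ for mixed traces that we know of concern the planar limit. Eynard \cite{E} found the trace of the two end resolvents, and Orantin and Veliz-Osorio \cite{OV} found the ordered trace of all $p$ resolvents. The topological expansion of \cite{EPchain} concerns non-mixed traces. The difficulty at finite $N$ is that a word passing through $M_k$ correlates the two adjacent angular integrals through the eigenvectors of $M_k$. For an individual moment one can eliminate $M_p,\dots,M_3$ by loop equations. But this turns $M_3^r$ into $(V_2'(M_2)-M_1)^r$ plus corrections, so that the number of alternations grows with the exponents. We shall instead cut the word at every interior site, keeping $R$ fixed.

Introduce variables $x_{k,a}$, with $1\le k\le p$ and $1\le a\le R$. Let $\cV=\C[S_R]^{\otimes(p-1)}$, with basis $e_\alpha$ indexed by $\alpha=(\alpha_1,\dots,\alpha_{p-1})\in S_R^{p-1}$. We need four ingredients.

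\medskip\noindent{\em The determinant.} Define a matrix acting on $\cV$ by
\begin{equation}\label{M}
\cM(t)_{\alpha\beta}=\prod_{k=1}^{p-1}\prod_{a=1}^R\left(\delta_{\alpha_k(a),\beta_k(a)}-\frac1{(x_{k,a}-t_k)(x_{k+1,\alpha_k(a)}-t_{k+1})}\right).
\end{equation}
It is a tensor product of the commuting matrices of \cite{EP}, so the $\cM(t)$ commute for different $t$. The $N^2$ matrices $[\cM]_{nm}$ therefore commute, and we may form their determinant
\begin{equation}\label{cD}
\cD_N=\sum_{\rho}\sgn(\rho)\prod_{n=0}^{N-1}[\cM]_{n,\rho(n)},
\end{equation}
where $\rho$ runs over the permutations of $\{0,\dots,N-1\}$. It is again a matrix on $\cV$. For $R=1$ it equals $D_N$.

\medskip\noindent{\em The denominator.} For interior $k$, let $\theta^-_{k,ab}$ and $\theta^+_{k,ab}$ act on $e_\alpha$ by $\alpha_{k-1}\mapsto(a\,b)\alpha_{k-1}$ and $\alpha_k\mapsto\alpha_k(a\,b)$ respectively. For $1\le m\le R$ put
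\begin{equation}\label{E}
\cE_{k,m}\,e_\alpha=\sum_{a\le m}\Big(x_{k-1,\alpha_{k-1}^{-1}(a)}+x_{k+1,\alpha_k(a)}-V_k'(x_{k,a})\Big)e_\alpha
+\sum_{a\le m<b}\frac{\theta^-_{k,ab}+\theta^+_{k,ab}}{x_{k,b}-x_{k,a}}\,e_\alpha .
\end{equation}
These symmetric matrices are partial sums of Hamiltonians of Gaudin type. Let $\cE=\cE_{2,1}\cE_{2,2}\cdots\cE_{p-1,R}$ be their product in lexicographic order, with $\cE=1$ if $p=2$.

\medskip\noindent{\em The vectors.} The observable (\ref{word}) is encoded by
\begin{equation}\label{uv}
u_W=\prod_{k=1}^p\prod_{a=1}^Rf_{k,a}(x_{k,a})\;e_{(\id,\dots,\id)},\qquad
v_W=\prod_{k=2}^{p-1}\prod_{a=1}^Rg_{k,a}(x_{k,a})\;e_{(\gamma^{-1},\id,\dots,\id)} .
\end{equation}
The {\em relabelling} of an interior level $k$ by $\tau\in S_R$ replaces each $x_{k,a}$ by $x_{k,\tau(a)}$ and $(\alpha_{k-1},\alpha_k)$ by $(\tau\alpha_{k-1},\alpha_k\tau^{-1})$. This is an action of $S_R^{p-2}$. Let $\hat u_W$ and $\hat v_W$ be the sums of the images of $u_W$ and $v_W$ under all $R!^{\,p-2}$ elements of this group.

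\medskip\noindent{\em The residue.} List the $x_{k,a}$ in lexicographic order as $y_1,\dots,y_{pR}$. Everything is expanded as a formal series for $1\ll y_1\ll\dots\ll y_{pR}$, that is, in the field $\C((y_1^{-1}))\cdots((y_{pR}^{-1}))$. In $[\cM]$ the expansion is made before integrating. The symbol $\Res_y$ denotes the coefficient of $y^{-1}$, and $\Res$ denotes the coefficient of $(y_1\cdots y_{pR})^{-1}$.

\begin{theorem}\label{thm1}
Assume {\rm(H)}. The matrix $\cE$ is invertible, and for every $N$ and every observable {\rm(\ref{word})},
\begin{equation}\label{main}
\boxed{\quad\langle W\rangle=(-1)^R\,\Res\ \hat u_W^{\,t}\;\cE^{-1}\,\cD_N\;\hat v_W\quad}
\end{equation}
\end{theorem}

The size $N$ and the end potentials enter only through $\cD_N$. The single matrix $\cE^{-1}\cD_N$ generates all correlators with a given $R$, and finitely many of its coefficients contribute to each of them. For $p=2$ we recover the moments given by \cite[Theorem 6.1]{EP}. For $R=1$ the formula reads
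\[
\big\langle\Tr f_1(M_1)\cdots f_p(M_p)\big\rangle=-\Res\frac{f_1(x_1)\cdots f_p(x_p)\,D_N(x_1,\dots,x_p)}{\prod_{k=2}^{p-1}\big(x_{k-1}+x_{k+1}-V_k'(x_k)\big)} .
\]
For $p=3$ and $R=2$ the matrices are $4\times4$. With $\tau=(1\,2)$ we find, for example,
\[
\big\langle\Tr M_1^rM_3^sM_1^{r'}M_3^{s'}\big\rangle=\Res\ x_{1,1}^rx_{3,1}^sx_{1,2}^{r'}x_{3,2}^{s'}\,
\big(e_{(\id,\id)}+e_{(\tau,\tau)}\big)^t\,\cE^{-1}\cD_N\,\big(e_{(\tau,\id)}+e_{(\id,\tau)}\big).
\]

For one ordered trace of resolvents there is a formula with no residue and no formal series. Let $I\subset\{1,\dots,p\}$ contain $1$ and $p$, and take $x_k\in\C\setminus\R$ for $k\in I$. For interior $k$ put $q_k=x_k-t_k$ if $k\in I$, and $q_k=1$ otherwise. A {\em trajectory} is a point $\xi\in\C^p$ such that
\begin{equation}\label{traj}
\xi_1=x_1,\qquad\xi_p=x_p,\qquad(q_kE_k)(\xi)=0\quad\hbox{for all interior }k .
\end{equation}
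Thus $\xi$ obeys the equations of motion of $\cS$, except possibly at the sites $k\in I$ where it passes through $x_k$. Let
\[
J(\xi)=\det\left(\frac{\partial(q_kE_k)}{\partial t_l}(\xi)\right)_{2\le k,l\le p-1},
\]
with $J=1$ if $p=2$.

\begin{theorem}\label{thm2}
Assume {\rm(H)}. Suppose that every trajectory has $J(\xi)\ne0$ and has no real coordinate; this holds for Lebesgue almost every $(x_k)\in\C^I$. Then there are exactly $\prod_{k=2}^{p-1}(d_k+\deg q_k)$ trajectories, and for every $N$
\begin{equation}\label{sum}
\boxed{\quad\left\langle\Tr\prod_{k\in I}\frac1{x_k-M_k}\right\rangle=\sum_{{\rm trajectories}\ \xi}\frac{1-D_N(\xi)}{J(\xi)}\quad}
\end{equation}
where the product is taken in increasing order of $k$.
\end{theorem}

For $p=2$ there is one trajectory and (\ref{sum}) is (\ref{BE}). For $I=\{1,p\}$ the sum runs over the critical points of $\cS$ with fixed ends, and $J$ is the Hessian determinant. The choices $I=\{1,p\}$ and $I=\{1,\dots,p\}$ give, at finite $N$, the observables whose planar limits are treated in \cite{E} and \cite{OV}. For three matrices and generic $x,y,z$ we obtain
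\begin{align*}
\left\langle\Tr\frac1{x-M_1}\frac1{z-M_3}\right\rangle&=\sum_{V_2'(\eta)=x+z}\frac{1-D_N(x,\eta,z)}{V_2''(\eta)},\\
\left\langle\Tr\frac1{x-M_1}\frac1{y-M_2}\frac1{z-M_3}\right\rangle&=\frac{1-D_N(x,y,z)}{x+z-V_2'(y)}+\sum_{V_2'(\eta)=x+z}\frac{1-D_N(x,\eta,z)}{(y-\eta)V_2''(\eta)} .
\end{align*}

\section{Proofs of formul\ae\ (\ref{main}) and (\ref{sum})}

We first show that $\cD_N$ is the expectation of a product of traces each of which involves only two neighboring matrices. We then derive a loop equation that cuts longer traces, and deduce both formul\ae\ from it.

\subsection{The unitary integrals}

Given variables $x_1,\dots,x_R$, $x'_1,\dots,x'_R$ and permutations $\alpha,\beta\in S_R$, put
\begin{align*}
F(A,B)_{\alpha\beta}&=\prod_{{\rm cycles}\ (a_1,\dots,a_\ell)\ {\rm of}\ \beta^{-1}\alpha}\left(\delta_{\ell,1}+(-1)^\ell\,\Tr\prod_{i=1}^\ell\frac1{x_{a_i}-A}\,\frac1{x'_{\alpha(a_i)}-B}\right),\\
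{\sf M}(s,t)_{\alpha\beta}&=\prod_{a=1}^R\left(\delta_{\alpha(a),\beta(a)}-\frac1{(x_a-s)(x'_{\alpha(a)}-t)}\right),
\end{align*}
where $a_{i+1}=\beta^{-1}\alpha(a_i)$. We use the following result of Eynard and Prats Ferrer \cite[Theorems 4.1, 5.2 and 5.3]{EP}. Their coupling has the opposite sign, so we have replaced $B,x'$ by $-B,-x'$.

\begin{proposition}[\cite{EP}]
The matrices ${\sf M}(s,t)$ commute for different $(s,t)$. For real diagonal matrices $X,Y$ with simple spectra,
\begin{equation}\label{angular}
\int_{U(N)}F(X,UYU^\dagger)\,\e^{\Tr XUYU^\dagger}\dd U=\frac{c_N}{\Delta(X)\Delta(Y)}\sum_{\rho\in S_N}\sgn(\rho)\prod_{i=1}^N\e^{X_iY_{\rho(i)}}\,{\sf M}(X_i,Y_{\rho(i)}).
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and $c_N$ is the constant of the Itzykson--Zuber formula, which is {\rm(\ref{angular})} with $F$ and ${\sf M}$ replaced by $1$.
\end{proposition}

Both sides of (\ref{angular}) are rational in the $x_a,x'_a$, so it holds for their expansions at infinity and for their non-real values alike. Let $F^{(k)}$ denote $F(M_k,M_{k+1})$ with the variables $x_{k,a},x_{k+1,a}$.

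\begin{proposition}\label{links}
As formal series, and also for non-real values of all the $x_{k,a}$,
\begin{equation}\label{linkeq}
\big\langle F^{(1)}\otimes\dots\otimes F^{(p-1)}\big\rangle=\cD_N .
\end{equation}
\end{proposition}

\begin{proof}
Write $M_k=U_k\Lambda_kU_k^\dagger$, with Jacobian $\prod_k\Delta(\Lambda_k)^2$. The matrices $U_k^\dagger U_{k+1}$ are independent Haar variables, and the $k$th of them occurs only in $F^{(k)}$ and in the $k$th coupling. Apply (\ref{angular}) to each. The Vandermonde determinants of the interior matrices cancel. Next remove the sums over permutations by renumbering the eigenvalues of $M_2,\dots,M_p$ in turn. The signs are absorbed by $\Delta(\Lambda_p)$, and the order of the factors ${\sf M}$ is irrelevant. With $t^{(i)}=(\lambda_{1,i},\dots,\lambda_{p,i})$, the unnormalized integral becomes a constant times
\[
\int\Delta(\Lambda_1)\Delta(\Lambda_p)\prod_{i=1}^N\cM(t^{(i)})\,\e^{-\cS(t^{(i)})}\dd t^{(i)} .
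\]
Each term is absolutely integrable by (H). Expanding $\Delta(\Lambda_1)\Delta(\Lambda_p)=\det(\pi_n(\lambda_{1,i}))\det(\sigma_m(\lambda_{p,i}))$ gives $N!\,h_0\cdots h_{N-1}\,\cD_N$. The same computation with $1$ in place of $\cM$ gives $\mathcal Z_N$, with the same constant.
\end{proof}

\subsection{The loop equation}

Fix an interior $k$ and write $M=M_k$. In this subsection a {\em function} is a rational function of one variable without real poles. A {\em lower block} is a product of functions of the matrices $M_1,\dots,M_{k-1}$, and an {\em upper block} is a product of functions of $M_{k+1},\dots,M_p$.

Let $\cW$ be a product of traces in each of which blocks alternate with functions of $M$. We call these functions of $M$ {\em passages}. The block preceding a passage is its {\em entrance}, and the block following it is its {\em exit}. A passage is {\em ascending} if it leads from a lower block to an upper one, and {\em descending} in the opposite case. It is a {\em lower turn} if both blocks are lower, and an {\em upper turn} if both are upper.

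Write $\cW_a[C]$ for $\cW$ with the passage $a$ replaced by a matrix $C$. For distinct passages $a,b$ and a kernel $\kappa(s,t)=\kappa_1(s)\kappa_2(t)$, let $\cW_{ab}[\kappa]$ be obtained by removing both passages, joining the entrance of $a$ to the exit of $b$ by $\kappa_1(M)$, and joining the entrance of $b$ to the exit of $a$ by $\kappa_2(M)$. This operation splits one trace or merges two. We extend it linearly in $\kappa$.

The next lemma combines two standard identities: integration by parts with the split and merge rules, as in \cite{E,EO,EP}, and the Ward identity for unitary rotations, as in \cite{DM}.

\begin{lemma}\label{loop}
Let $a$ be an ascending passage carrying $f(M)$, and let $\Xi$ be a polynomial in traces of upper blocks. Then
\begin{equation}\label{loopeq}
\Big\langle\Xi\;\cW_a\big[M_{k-1}f(M)+f(M)M_{k+1}-V_k'(M)f(M)\big]\Big\rangle=\sum_{b\ne a}\big\langle\Xi\;\cW_{ab}[\kappa_b]\big\rangle,
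\end{equation}
where, if $b$ carries $g(M)$,
\begin{equation}\label{kernels}
(s-t)\,\kappa_b(s,t)=\begin{cases}
f(s)g(t)-f(t)g(s)&\hbox{if $b$ is ascending,}\\
f(t)g(t)-f(s)g(s)&\hbox{if $b$ is descending,}\\
f(t)\,(g(t)-g(s))&\hbox{if $b$ is a lower turn,}\\
f(s)\,(g(t)-g(s))&\hbox{if $b$ is an upper turn.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon_{ij}$ be the matrix units. Let $\partial_{ij}$ be the derivation with $\partial_{ij}M=\varepsilon_{ji}$ that kills the other matrices. Let $\nabla_{ij}$ be the derivation with $\nabla_{ij}M_l=\varepsilon_{ji}M_l-M_l\varepsilon_{ji}$ for $l>k$ that kills $M_1,\dots,M_k$. Both kill $\Xi$. Lebesgue measure is invariant under translations of $M$ and under simultaneous unitary conjugation of $M_{k+1},\dots,M_p$. Therefore
\[
\big\langle(M_{k-1}+M_{k+1}-V_k'(M))_{ij}\,\Phi\big\rangle=-\langle\partial_{ij}\Phi\rangle,\qquad
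\big\langle(M_{k+1}M-MM_{k+1})_{ij}\,\Phi\big\rangle=-\langle\nabla_{ij}\Phi\rangle
\]
whenever $\Phi$ is smooth and grows at most polynomially together with its first derivatives. All the integrands are integrable by (H), and the end potentials are not differentiated.

Write the divided difference of a function as a finite sum,
$\frac{f(s)-f(t)}{s-t}=\sum f^{(1)}(s)f^{(2)}(t)$.
The matrix inserted on the left of (\ref{loopeq}) equals
\[
(M_{k-1}+M_{k+1}-V_k'(M))f(M)-\sum f^{(1)}(M)\,(M_{k+1}M-MM_{k+1})\,f^{(2)}(M).
\]
Hence the left side of (\ref{loopeq}) is the expectation of $\Xi$ times
\begin{equation}\label{two}
-\sum_{i,j}\partial_{ij}\cW_a\big[\varepsilon_{ij}f(M)\big]+\sum_{i,j}\sum\nabla_{ij}\cW_a\big[f^{(1)}(M)\,\varepsilon_{ij}\,f^{(2)}(M)\big].
\end{equation}
The derivation $\partial_{ij}$ turns a passage $g(M)$ into $\sum g^{(1)}(M)\varepsilon_{ji}g^{(2)}(M)$. The derivation $\nabla_{ij}$ inserts $\varepsilon_{ji}$ at the end of each passage with an upper exit, and $-\varepsilon_{ji}$ at the beginning of each passage with an upper entrance.

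On the passage $a$ itself, the two terms of (\ref{two}) give $-\sum(\Tr f^{(1)}(M))f^{(2)}(M)$ and $\sum f^{(1)}(M)\Tr f^{(2)}(M)$. These cancel because the divided difference is symmetric. On a passage $b\ne a$ we use
\[
\sum_{i,j}(A\varepsilon_{ij}B)_{\mu\nu}(C\varepsilon_{ji}D)_{\mu'\nu'}=(AD)_{\mu\nu'}(CB)_{\mu'\nu}
\]
and obtain $\cW_{ab}[\kappa_b]$ with
\[
\kappa_b=-f(t)\,\frac{g(s)-g(t)}{s-t}+\frac{f(s)-f(t)}{s-t}\,\big(\chi_{\rm out}\,g(t)-\chi_{\rm in}\,g(s)\big).
\]
Here $\chi_{\rm out}$ is $1$ if the exit of $b$ is upper and $0$ otherwise, and $\chi_{\rm in}$ is defined in the same way from the entrance. The four cases give (\ref{kernels}).
\end{proof}

We need two immediate extensions. First, by linearity the lemma applies coefficientwise to formal resolvents. Second, suppose that a constant is added to a trace not containing $a$. Then (\ref{loopeq}) remains true, provided that the constant is dropped in the terms where $b$ lies on that trace and kept in the others. To see this, add a multiple of the identity in which that trace is absent.

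\subsection{The correlators}

\subsubsection{Proof of formula (\ref{main})}

We interpolate between $W$ and the observable in (\ref{linkeq}) by a family of diagrams.

The {\em nodes} are the pairs $(l,a)$ with $1\le l\le p$ and $1\le a\le R$, and $l$ is the {\em level} of the node. Given $\alpha,\beta\in S_R^{p-1}$, draw, for $l<p$, an up edge from $(l,a)$ to $(l+1,\alpha_l(a))$ and a down edge from $(l+1,\beta_l(a))$ to $(l,a)$. Fix $0\le n\le(p-1)R$. Call the first $n$ nodes in lexicographic order {\em open} and the others {\em closed}, and use the same words for the corresponding variables $x_{l,a}$. Consider vectors
\begin{equation}\label{mono}
u=\prod_{(l,a)\ {\rm open}}f_{l,a}(x_{l,a})\;e_\alpha,\qquad v=\prod_{(l,a)\ {\rm open},\ l\ge2}g_{l,a}(x_{l,a})\;e_\beta,
\end{equation}
where now $f_{l,a},g_{l,a}$ are arbitrary monomials. We join the edges into loops and attach matrices to them as follows.
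\begin{itemize}
\item At an open interior node, the incoming up edge continues into the outgoing up edge with the factor $f_{l,a}(M_l)$. The incoming down edge continues into the outgoing down edge with the factor $g_{l,a}(M_l)$.
\item At every other node the paths turn back: an incoming up edge continues into the outgoing down edge, and an incoming down edge into the outgoing up edge. Each turn has the factor $(x_{l,a}-M_l)^{-1}$ if the node is closed, and $f_{1,a}(M_1)$ if it is an open node of level $1$.
\end{itemize}
A loop is {\em short} if it consists of two edges between two closed nodes. The value of a loop is the trace of the ordered product of its factors, {\em minus $1$ if the loop is short}. Let $\cJ_n(u,v)$ be the expectation of the product of the values of all loops. It is a power series in the inverses of the closed variables.

Put
\[
\K_n=\C[y_1,\dots,y_n]((y_{n+1}^{-1}))\cdots((y_{pR}^{-1})),
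\]
so that $\K_n\subset\K_{n-1}$. Treating the closed variables as scalars, we extend $\cJ_n$ term by term to all $u\in\K_n\otimes\cV$ and to all polynomial vectors $v$ that do not involve the variables of level $1$. Below, $v$ is always of this kind. An element of $\K_n$ has only finitely many terms whose exponents in the closed variables all exceed given bounds. So each coefficient of $\cJ_n(u,v)$ is a finite sum.

Let $G_n$ be the group of relabellings that move only open nodes. It acts on $\K_n\otimes\cV$. The two paths through an open interior node do not interact, so
\begin{equation}\label{inv}
\cJ_n(\tau u,\tau'v)=\cJ_n(u,v)\qquad(\tau,\tau'\in G_n).
\end{equation}

The two ends of the family are known. For $n=(p-1)R$ there are no short loops. Since $\Res_xf(x)(x-M)^{-1}=f(M)$ for every polynomial $f$, equations (\ref{uv}) and (\ref{inv}) give
\begin{equation}\label{top}
\langle W\rangle=R!^{-2(p-2)}\Res_{x_{p,1},\dots,x_{p,R}}\cJ_{(p-1)R}(\hat u_W,\hat v_W).
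\end{equation}
For $n=0$, the loops between the levels $k$ and $k+1$ contribute $(-1)^RF^{(k)}_{\alpha_k\beta_k}$. If $u$ is polynomial in the variables of level $1$, the constants in the short loops through that level disappear when we take the residues in these variables. By Proposition \ref{links}, for $u\in\K_R\otimes\cV$,
\begin{equation}\label{bottom}
\cJ_R(u,v)=\Res_{x_{1,1},\dots,x_{1,R}}\cJ_0(u,v)=(-1)^{R(p-1)}\Res_{x_{1,1},\dots,x_{1,R}}u^t\,\cD_N\,v .
\end{equation}
The main step is to close one node.

\begin{lemma}\label{cut}
Let the $n$th node be $(k,m)$, with $k$ interior. For all $u\in\K_n\otimes\cV$,
\begin{equation}\label{cuteq}
\cJ_n(\cE_{k,m}u,v)=-\sum_{a,c=1}^m\ \Res_{x_{k,m}}\cJ_{n-1}\big((a\,m)u,\,(c\,m)v\big),
\end{equation}
where the transpositions act by relabelling the level $k$, and $(m\,m)=\id$.
\end{lemma}

\begin{proof}
The entries of $\cE_{k,m}$ lie in $\K_n$, since in each denominator $x_{k,b}-x_{k,a}$ the first variable is closed and the second is open. Both sides of (\ref{cuteq}) can be computed term by term, so we may assume (\ref{mono}).

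The loops that avoid the level $k$ lie entirely above it, and they give a factor $\Xi$. The other loops form a product $\cW$ as in Lemma \ref{loop}, with constants added to the short ones. There are $m$ ascending and $m$ descending passages. Each closed node $(k,b)$, $b>m$, carries one lower turn and one upper turn. Every upper block is a single resolvent of $M_{k+1}$.

Apply (\ref{loopeq}) to the ascending passage at $(k,a)$, with $f=f_{k,a}$, and sum over $a\le m$. We identify the terms on the right, ignoring for the moment the constants of any newly created short loops.

\smallskip\noindent{\em Ascending passages.} A pair $a\ne a'$ occurs twice, with the same reconnection. Let $s$ belong to the new passage leaving the entrance of $a$, and put $g=f_{k,a'}$. The two kernels are
\[
\frac{f(s)g(t)-f(t)g(s)}{s-t}\qquad\hbox{and}\qquad\frac{g(t)f(s)-g(s)f(t)}{t-s},
\]
and they cancel.

\smallskip\noindent{\em The lower turn at $(k,b)$.} The kernel is $-f(t)/\big((x_{k,b}-s)(x_{k,b}-t)\big)$. The reconnection exchanges the up edges arriving at $(k,a)$ and $(k,b)$. The new lower turn carries $(x_{k,b}-M)^{-1}$, and the new ascending passage carries $-f(M)(x_{k,b}-M)^{-1}$. The contribution is
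\[
-\cJ_n\left(\frac{\theta^-_{k,ab}}{x_{k,b}-x_{k,a}}\,u,\ v\right).
\]

\smallskip\noindent{\em The upper turn at $(k,b)$.} The kernel is $-f(s)/\big((x_{k,b}-s)(x_{k,b}-t)\big)$. Now the up edges leaving the two nodes are exchanged, and $s$ belongs to the new ascending passage. The contribution is the preceding one with $\theta^+_{k,ab}$ in place of $\theta^-_{k,ab}$.

\smallskip\noindent{\em The descending passage at $(k,c)$.} With $g=g_{k,c}$, the kernel is
\[
-\Res_y\frac{f(y)g(y)}{(y-s)(y-t)} .
\]
The two passages become a lower turn and an upper turn, each carrying $(y-M)^{-1}$. They form a closed node, to which we give the label $m$. The contribution is the term $(a,c)$ on the right of (\ref{cuteq}).

\smallskip
We now restore the constants. A loop that meets the level $k-1$ is never short, because that level is open. So a new short loop must consist of a new upper turn and one upper block. A new upper turn arises only in the last two cases. It belongs to the variable $t$, and it runs from the entrance of the other passage to the exit of $a$. Hence a new short loop appears exactly when the other passage immediately follows $a$ along its loop, the two being separated by the block $(x_{k+1,\alpha_k(a)}-M_{k+1})^{-1}$.

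For each $a$ there is exactly one such passage, and it is either descending or an upper turn. Let $g(M)$ be the function it carries. In both cases, replacing the trace of the new short loop by $-1$ leaves the single passage $+f(M)g(M)$. The missing term is therefore the original diagram with the separating block deleted, namely
\[
\big\langle\Xi\;\cW_a\big[f(M)(x_{k+1,\alpha_k(a)}-M_{k+1})\big]\big\rangle .
\]
Add this term to both sides of (\ref{loopeq}). On the right, all contributions are now exactly as stated above. On the left, $M_{k+1}$ is replaced by the scalar $x_{k+1,\alpha_k(a)}$.

Finally, the entrance of $a$ ends with the factor of the open node $(k-1,\alpha_{k-1}^{-1}(a))$. So inserting $M_{k-1}$ amounts to multiplying $u$ by $x_{k-1,\alpha_{k-1}^{-1}(a)}$. Likewise, inserting $V_k'(M)$ amounts to multiplying $u$ by $V_k'(x_{k,a})$. The left side is thus the contribution of the first sum in (\ref{E}). Moving the contributions of the turns to the left gives (\ref{cuteq}).
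\end{proof}

\begin{lemma}\label{unit}
With the same notation, $\cE_{k,m}$ is invertible over $\K_n$ and commutes with $G_n$.
\end{lemma}

\begin{proof}
The variables $x_{k+1,1},\dots,x_{k+1,R}$ occur only on the diagonal. The diagonal entry of index $\alpha$ contains them through the sum $\sum_{a\le m}x_{k+1,\alpha_k(a)}$. Regard $\det\cE_{k,m}$ as a polynomial in these variables, and order the monomials lexicographically with $x_{k+1,R}$ most significant. The leading monomial arises in only one way, by choosing the largest variable in each diagonal entry. Its coefficient is $1$. A Laurent series whose leading coefficient is a unit is itself a unit. Applying this fact to each of the $R$ variables shows that $\det\cE_{k,m}$ is a unit of $\K_n$.

A relabelling of the level $k$ by an element of $S_m$ permutes the summands in (\ref{E}). A relabelling of a lower level commutes with each summand.
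\end{proof}

Suppose that $u\in\K_n\otimes\cV$ and $v$ are $G_n$-invariant. By Lemma \ref{unit}, $\cE_{k,m}^{-1}u$ lies in $\K_n\otimes\cV$ and is $G_n$-invariant. When Lemma \ref{cut} is applied to this vector, the $m^2$ terms on the right coincide:
\begin{equation}\label{step}
\cJ_n(u,v)=-m^2\Res_{x_{k,m}}\cJ_{n-1}\big(\cE_{k,m}^{-1}u,\,v\big).
\end{equation}
Since $\K_n\subset\K_{n-1}$ and $G_{n-1}\subset G_n$, this step can be repeated. Start from (\ref{top}) and apply it for $n=(p-1)R,\dots,R+1$. Each interior level yields the factor $(-1)^RR!^2$, so
\[
\langle W\rangle=(-1)^{R(p-2)}\Res_{x_{l,a},\ l\ge2}\cJ_R\big(\cE_{2,1}^{-1}\cdots\cE_{p-1,R}^{-1}\hat u_W,\ \hat v_W\big).
\]
The $\cE_{k,m}$ are symmetric, so the transpose of the first argument is $\hat u_W^{\,t}\cE^{-1}$. Equation (\ref{bottom}) now gives (\ref{main}), and Theorem \ref{thm1} is proved.

\subsubsection{Proof of formula (\ref{sum})}

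We first show that $1-D_N$ is the expectation of a single trace, and then interpolate. Tridiagonal determinants and the equations $E_k=0$ already appear in the loop equations of \cite{E,EPchain}. The interpolation is the classical one by Bezoutians.

Let $\Phi(t)$ be a finite sum of products $\phi_1(t_1)\cdots\phi_p(t_p)$ of rational functions without real poles. We write $\{\Phi\}$ for the corresponding sum of ordered traces $\Tr\phi_1(M_1)\cdots\phi_p(M_p)$. Take any $\xi\in(\C\setminus\R)^p$, put $z_k=\xi_k-t_k$, and for interior $k$ define
\begin{equation}\label{B}
B_k=\frac{\xi_{k-1}+\xi_{k+1}-V_k'(t_k)}{\xi_k-t_k},\qquad\hbox{so that}\qquad E_k(t)=z_{k-1}+z_{k+1}-B_kz_k .
\end{equation}
Let $K_1=0$, $K_2=1$ and $K_{k+1}=B_kK_k-K_{k-1}$. Then $K_k$ depends only on $t_2,\dots,t_{k-1}$. Moreover $K_p=\det{\sf B}$, where ${\sf B}$ is the tridiagonal matrix with diagonal $B_2,\dots,B_{p-1}$ and with $-1$ on the two adjacent diagonals.

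\begin{lemma}\label{single}
For every $\xi\in(\C\setminus\R)^p$,
\begin{equation}\label{singleeq}
1-D_N(\xi)=\left\langle\left\{\frac{K_p}{z_1z_p}\right\}\right\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Put $T_k=\{1/(z_kz_{k+1})\}$ and $C_k=\{K_k/(z_1z_k)\}$, so that $C_2=T_1$. Proposition \ref{links} with $R=1$ says that
\begin{equation}\label{start}
D_N(\xi)=\Big\langle(1-C_2)\prod_{j=2}^{p-1}(1-T_j)\Big\rangle .
\end{equation}
Fix an interior $k$ and let $\Xi=\prod_{j=k+1}^{p-1}(1-T_j)$. For $2\le l\le k$, apply Lemma \ref{loop} at the site $l$ to the trace $\{K_l/(z_1z_kz_{k+1})\}$, expanded as a sum of products. Each term has one lower block, coming from $K_l/z_1$, and one upper block. The descending passage carries $g=1$. The ascending passage carries $f=1$ if $l<k$, and $f=1/z_k$ if $l=k$. Hence
\begin{equation}\label{lk}
\left\langle\Xi\left\{\frac{K_lE_l}{z_1z_kz_{k+1}}\right\}\right\rangle=\begin{cases}0&\hbox{if }l<k,\\ \langle\Xi\,C_kT_k\rangle&\hbox{if }l=k.\end{cases}
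\end{equation}
By (\ref{B}) and the recursion, $K_lE_l=(K_lz_{l-1}-K_{l-1}z_l)-(K_{l+1}z_l-K_lz_{l+1})$. Therefore
\[
\sum_{l=2}^kK_lE_l=z_1-K_{k+1}z_k+K_kz_{k+1}.
\]
Summing (\ref{lk}) over $l$ gives $\langle\Xi\,(T_k-C_{k+1}+C_k)\rangle=\langle\Xi\,C_kT_k\rangle$, that is,
\[
\big\langle(1-C_k)(1-T_k)\,\Xi\big\rangle=\big\langle(1-C_{k+1})\,\Xi\big\rangle .
\]
Using this in (\ref{start}) for $k=2,\dots,p-1$ yields $D_N(\xi)=\langle1-C_p\rangle$.
\end{proof}

Now assume the hypothesis of Theorem \ref{thm2} and put $n_k=d_k+\deg q_k$. Let $\mathcal P$ be the space of polynomials in $t_2,\dots,t_{p-1}$ of degree less than $n_k$ in each $t_k$. We show in Appendix \ref{app} that the hypothesis holds almost everywhere, and that under it the number of trajectories is $\prod_kn_k=\dim\mathcal P$.

Let $\xi$ be a trajectory, and let $\tilde{\sf B}$ be the matrix ${\sf B}$ with its row of index $k$ multiplied by $q_k$. By (\ref{traj}), the numerator of $q_kB_k$ vanishes at $t_k=\xi_k$. So the entries in this row are polynomials in $t_k$ alone, of degree less than $n_k$. Consequently
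\[
P_\xi:=\det\tilde{\sf B}=K_p\prod_{k=2}^{p-1}q_k\ \in\ \mathcal P .
\]
When $t_1=x_1$ and $t_p=x_p$, the second identity in (\ref{B}) becomes
\[
(q_kE_k)(t)=\sum_{l=2}^{p-1}\tilde{\sf B}_{kl}(t)\,(t_l-\xi_l).
\]
At a trajectory $\xi'\ne\xi$ the left side vanishes, so $\tilde{\sf B}(\xi')$ is singular and $P_\xi(\xi')=0$. Differentiating at $t=\xi$ shows that $\tilde{\sf B}(\xi)$ is the Jacobian matrix, so $P_\xi(\xi)=J(\xi)\ne0$.

The $P_\xi$ are therefore linearly independent, and by the count of trajectories they form a basis of $\mathcal P$. The coefficients of the polynomial $1$ in this basis are found by evaluating at the trajectories:
\[
1=\sum_\xi\frac{P_\xi}{J(\xi)} .
\]
Divide by $(x_1-t_1)(x_p-t_p)\prod_kq_k=\prod_{k\in I}(x_k-t_k)$, apply $\langle\{\,\cdot\,\}\rangle$, and use (\ref{singleeq}) in each term. This gives (\ref{sum}), and Theorem \ref{thm2} is proved.

\section{Conclusions}

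Under assumption (H), every mixed moment of the chain is given by the biorthogonal polynomials through formula (\ref{main}). The formula has a simple structure. Each link contributes one of the matrices of \cite{EP} inside the determinant, and each interior site contributes $R$ denominators that do not depend on $N$.

Several questions are left open. The finite sum (\ref{sum}) has been proved only for one ordered trace. The Gaudin form of (\ref{E}) suggests that for general words the trajectories should be replaced by solutions of Bethe equations, but we have not shown this. We have not treated non-polynomial interior potentials. Nor have we studied large $N$, although (\ref{sum}) reduces that problem, for ordered traces, to the asymptotics of the single function $D_N$.

\appendix
\section{Number and genericity of the trajectories}\label{app}

\noindent{\em Number.} With $t_1,t_p$ fixed, the equations $q_kE_k=0$ have degrees $n_k$ in the unknowns $t_2,\dots,t_{p-1}$. We check that their homogeneous parts of top degree have no common zero $t\ne0$.

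Let $\Gamma$ be the set of interior $k$ with $d_k=1$. The Hessian $H$ of $\cS$ in the variables $(t_k)_{k\in\Gamma}$ is a constant matrix. It is positive definite by (H) and Fubini's theorem. For $k\notin\Gamma$ the top part of $q_kE_k$ is a nonzero multiple of $t_k^{n_k}$, so a common zero $t$ is supported in $\Gamma$. The remaining equations then say that $(Ht)_k=0$ whenever $t_k\ne0$. Every principal submatrix of $H$ is invertible, so $t=0$.

By B\'ezout's theorem there are $\prod_kn_k$ trajectories, counted with multiplicity. If $J$ vanishes at none of them, they are all simple.

\medskip\noindent{\em Genericity.} For $\{1,p\}\subset I'\subset I$, let
\[
Y_{I'}=\{t\in\C^p:\ E_k(t)=0\hbox{ for all }k\notin I'\}.
\]
The equation $E_k=0$ gives $t_{k+1}$ as a polynomial in $t_{k-1},t_k$. Thus $Y_{I'}$ is an affine space of dimension $|I'|$, with coordinates $t_1$ and $t_{k+1}$ for $k\in I'\setminus\{p\}$. In particular, for interior $k\in I'$ the function $E_k$ does not vanish identically on $Y_{I'}$. No $t_k$ is constant on $Y_{I'}$, because $Y_{I'}$ contains $Y_{\{1,p\}}$, on which any two consecutive $t_k$ can be prescribed freely.

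It follows that the points of $Y_{I'}$ which have a real coordinate, or which satisfy $E_k=0$ for some interior $k\in I'$, form a null set. The projection $\varphi_{I'}:Y_{I'}\to\C^{I'}$ is a polynomial map between spaces of equal dimension, so it sends this set to a null set. By Sard's theorem its critical values also form a null set. Hence, for almost every $x\in\C^I$, the point $(x_k)_{k\in I'}$ avoids both of these null sets for every $I'$.

Take such an $x$ and a trajectory $\xi$, and let $I'=\{k\in I:\xi_k=x_k\}$. For $k\notin I'$ we have $q_k(\xi)\ne0$, so $\xi\in Y_{I'}$ and $\varphi_{I'}(\xi)=(x_k)_{k\in I'}$. Thus $\xi$ has no real coordinate. Expanding the Jacobian along the rows with index in $I'$ gives
\[
J(\xi)=\prod_{k\in I'\setminus\{1,p\}}\big(-E_k(\xi)\big)\ \prod_{k\notin I'}q_k(\xi)\ \det\left(\frac{\partial E_k}{\partial t_l}(\xi)\right)_{k,l\notin I'} .
\]
The two products are nonzero. The determinant is nonzero because $\xi$ is a regular point of $\varphi_{I'}$. Hence $J(\xi)\ne0$.

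\end{document}
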